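# Nonparametric Estimation and Inference under Decreasing Absolute Risk Aversion

Claude

*Autonomous unpublished manuscript*

#### Abstract

A smooth increasing concave function is determined, up to location and scale, by its relative curvature $g=-f''/f'$, the Arrow–Pratt coefficient. Wu and Sickles (2013) model $g$ through a penalized spline and derive asymptotics with a fixed number of knots. We show that the economic restriction that $g$ be nonincreasing can replace both the spline and the penalty. Our estimator is the least squares projection of a step function of the data onto this class. The main result is a deterministic inequality: in each of a family of localized multiscale norms, the error of the estimator is at most a universal constant times the error of the data. For an evenly spread design with sub-Gaussian errors we draw two consequences at interior points. First, the estimates of $f$, $f'$ and $g$ attain the Gaussian minimax rates for every local modulus of continuity of a bounded $g$, with no tuning and no logarithmic loss. Second, where $g'<0$, they have a joint limit law at the rates $n^{-3/7}$, $n^{-2/7}$ and $n^{-1/7}$. The limits for $f$ and $g$ are symmetric, which yields asymptotically exact confidence intervals without bias correction. The rates, limit law and intervals extend to additive models with Lipschitz components and a design density bounded above and below.

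Keywords: shape constraints, Arrow–Pratt coefficient, Marshall's inequality, adaptive estimation, additive models

JEL Classification numbers: C14, D81

## 1 Introduction

Many economic predictions depend on how strongly a function bends. Risk premia and the demand for insurance are governed by the coefficient $g=-f''/f'$ of a utility function $f$. For a production function, the same ratio is the proportional rate at which the marginal product falls. Monotonicity and concavity say only that $g\ge0$. Arrow (1965) and Pratt (1964) added the hypothesis that $g$ is nonincreasing, known as decreasing absolute risk aversion (DARA). The power, logarithmic and exponential forms all satisfy it.

Econometric practice has mostly imposed monotonicity and concavity alone; see Matzkin (1994) and Guntuboyina and Sen (2018) for reviews. Concave least squares needs no tuning and has a developed distribution theory (Groeneboom et al., 2001; Ghosal and Sen, 2017; Deng et al., 2023). However, its fit is piecewise linear and so gives no estimate of $g$. Building on Ramsay (1998), Wu and Sickles (2013) parameterize $f$ by $g$ and estimate the latter through a penalized spline. Their fit is smooth and globally regular, but it requires knots and a smoothing parameter. Their asymptotics treat the spline model as fixed and correct, and, as they point out, their confidence intervals do not account for bias.

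We show that DARA removes these difficulties. We keep their parameterization, drop the spline and the penalty, and fit by least squares over all nonnegative nonincreasing $g$. The central result, Theorem 2, says that this fit cannot magnify the errors in local averages of the data, at any location or scale, by more than a universal constant. It is deterministic and requires nothing of $f$ beyond DARA.

For an evenly spread design with sub-Gaussian errors, the statistical theory at an interior point $x_0$ follows from this inequality. The estimates of $f(x_0)$, $f'(x_0)$ and $g(x_0)$ adapt to the local regularity of $g$, and their rates cannot be improved when the errors are Gaussian. Where $g'(x_0)<0$ we obtain a joint limit law, and confidence intervals for the true $f(x_0)$ and $g(x_0)$ that involve no nuisance parameter. At such a point the level is estimated at rate $n^{-3/7}$, against $n^{-2/5}$ for concave least squares.

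To our knowledge, no rates or limit theory were previously available for least squares under DARA. The closest work concerns a sign restriction on a single derivative. Mammen (1991) gives global rates for such restrictions. Balabdaoui and Wellner (2007) give limit laws for $k$-monotone densities with a nonvanishing $k$th derivative, relying for general $k$ on an interpolation conjecture. Inequalities of the kind we prove go back to Marshall (1970) for monotone densities. Dümbgen et al. (2007) treat convex densities, and Yang and Barber (2019) prove a multiscale version for isotonic regression. DARA is the nonlinear third-order restriction $f'f'''\ge(f'')^2$, and none of these results covers it.

Section 2 defines the estimator. Section 3 presents the main inequality. Section 4 derives rates, the limit law and confidence intervals. Section 5 treats random designs and multiple regressions, and Section 6 concludes. All proofs are in the appendix.

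## 2 Model and Estimator

Consider the regression $Y_i=f(X_i)+e_i$, $i=1,\dots,n$, with $X_i\in[0,1]$. Wu and Sickles (2013) write

$$
f(x)=\beta_0+\beta_1\int_0^x\exp\Big(-\int_0^s g(t)\,dt\Big)ds. \tag{1}
$$

Let $\mathcal D\subset L^2(0,1)$ consist of the constants and of all differentiable $f$ such that $f'>0$ and $\log f'$ is convex and nonincreasing on $(0,1)$. For nonconstant $f\in\mathcal D$, let $g$ be minus the right derivative of $\log f'$. For constants put $g=0$. Thus $\mathcal D$ contains every function (1) with $\beta_1\ge0$ and $g$ nonnegative and nonincreasing. It also contains functions such as $\sqrt x$, for which $g$ is not integrable at zero. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,1)$.

We begin with an evenly spread design.

**Assumption 1.** $X_i$ is a nonrandom point of the cell $C_i=((i-1)/n,i/n]$. The function $f$ belongs to $\mathcal D$, and $V=f(1)-f(0+)$ is finite.

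**Assumption 2.** The errors are iid with mean zero and variance $\sigma^2>0$, and $E\exp(\lambda e_i)\le\exp(\lambda^2\tau^2/2)$ for all real $\lambda$.

Let $y$ be the step function equal to $Y_i$ on $C_i$. Our estimator is

$$
\hat f=\Pi y=\arg\min_{\varphi\in\mathcal D}\int_0^1\big(y(x)-\varphi(x)\big)^2dx, \tag{2}
$$

and $\hat g$ is its Arrow–Pratt coefficient. The criterion averages each squared residual over its cell instead of evaluating it at $X_i$. Related integrated criteria appear in Mammen et al. (2001) and Chen and Wellner (2016).

**Theorem 1.** *$\mathcal D$ is a closed convex cone, so $\Pi y$ exists and is unique for every $y\in L^2(0,1)$. If $y$ is a step function with $K$ steps, then $\Pi y$ is either constant or of the form (1) with $\beta_1>0$ and $\hat g$ a step function with at most $K$ jumps.*

The fit is therefore an instance of (1) with a spline of degree zero for $g$, whose knots are selected by the constraint.

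**Remark 1.** Closure of the DARA class under addition is due to Pratt (1964). Piecewise exponential utilities also arise as extremal functions in stochastic dominance (Vickson, 1975).

## 3 A Stability Inequality

All intervals below have positive length. For intervals $A$ and $I$, let $A\vee I$ be the smallest interval containing both, and set

$$
\Delta(A,I)=\frac{|A\vee I|^2}{|A|\,|I|}\ge1 .
$$

This ratio is large when the two intervals are far apart or have very different lengths. For $\xi\in L^2(0,1)$ and $\gamma>0$ define

$$
\|\xi\|_I=\sup_{A\subset[0,1]}\frac{\big|\int_A\xi\big|}{|A|^{1/2}\,\Delta(A,I)^{\gamma}}, \tag{3}
$$

where the supremum is over intervals. The norm records the standardized averages of $\xi$ and discounts those unrelated to $I$.

**Theorem 2.** *There are universal constants $\gamma\in(0,1/8]$ and $C$ such that, for every $y\in L^2(0,1)$, every $f\in\mathcal D$ and every interval $I\subset[0,1]$,*

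$$
\|\Pi y-f\|_I\le C\,\|y-f\|_I . \tag{4}
$$

We fix this $\gamma$ from now on. The letters $c$ and $C$ denote universal positive constants that may change from line to line.

The proof has two parts. Although $\mathcal D$ is curved, the error $f-\Pi y$ lies in its tangent cone at the fit. We first show that projecting an indicator function onto that cone amounts, up to an arbitrarily small error, to a linear projection onto exponential splines. We then bound all such linear projections at once, whatever their knots and exponents.

**Remark 2.** Wang and Shen (2013) also control a constrained spline fit through linear projections, for convexity and in the supremum norm. Our second step adapts the argument of de Boor (1976) and Demko (1977) for inverses of band matrices.

Under DARA, local averages of $f$ bracket $g$. Theorem 2 therefore gives pointwise bounds.

**Theorem 3.** *Let $y\in L^2(0,1)$, $\hat f=\Pi y$, and let $f\in\mathcal D$ be nonconstant. Let $I=[x-h,x+h]\subset(0,1)$ satisfy $h\,g(x-h)\le1$, and put*

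$$
\rho=g(x-h)-g(x+h)+\frac{\|y-f\|_I}{f'(x)h^{5/2}}.
$$

*If $h\rho\le c$, then throughout $[x-h/2,x+h/2]$,*

$$
|\hat g-g|\le C\rho,\qquad|\hat f'-f'|\le Cf'(x)h\rho,\qquad|\hat f-f|\le Cf'(x)h^2\rho .
$$

The two parts of $\rho$ are the bias and the noise of a smoother with bandwidth $h$. The estimator does not involve $h$, so it obeys the bound for the best permitted $h$ at every point.

## 4 Large Sample Properties and Inferences

The errors enter the preceding bounds only through $\|y-f\|_I$.

**Lemma 1.** *Under Assumptions 1 and 2, for each interval $I$ and each $t\ge1$,*

$$
P\big(\sqrt n\,\|y-f\|_I>V+C\tau t\big)\le e^{-t^2}.
$$

*For $n\ge2$, with probability at least $1-1/n$, the bound $\sqrt n\,\|y-f\|_I\le V+C\tau\sqrt{\log n}$ holds for all $I$ simultaneously.*

We first consider rates. Fix $x_0\in(0,1)$ and $M\ge2$. For a nondecreasing function $\omega:[0,1]\to[0,M]$, let $\mathcal D_\omega$ consist of those $f\in\mathcal D$ with

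$$
g\le M,\qquad M^{-1}\le f'(x_0)\le M,\qquad|g(x)-g(x_0)|\le\omega(|x-x_0|)\ \text{ for all }x .
$$

Write $\theta_0(f)=f(x_0)$, $\theta_1(f)=f'(x_0)$ and $\theta_2(f)=g(x_0)$. With $\bar h=\frac12\min(x_0,1-x_0,1/M)$, define

$$
h_n=\sup\{h\le\bar h:\ h^{5/2}\omega(h)\le n^{-1/2}\},\qquad r_{n,j}=n^{-1/2}h_n^{-j-1/2}.
$$

**Theorem 4.** *Under Assumptions 1 and 2 there are positive constants $c_1,C_1$, depending only on $(x_0,M,\sigma,\tau)$, such that the following hold for every $\omega$, every $n$ and $j=0,1,2$.*

*(a) For $1\le t\le c_1n^{1/5}$,*

$$
\sup_{f\in\mathcal D_\omega}P\big(|\theta_j(\hat f)-\theta_j(f)|>C_1t\,r_{n,j}\big)\le e^{-t^2}.
$$

*(b) If the errors are Gaussian, every estimator $\tilde\theta$, even one that uses $\omega$, satisfies*

$$
\sup_{f\in\mathcal D_\omega}P\big(|\tilde\theta-\theta_j(f)|\ge c_1r_{n,j}\big)\ge1/4 .
$$

If $\omega(h)$ is of order $h^\alpha$ for some $\alpha>0$, then $r_{n,j}$ is of order $n^{-(2+\alpha-j)/(5+2\alpha)}$. If $g$ is constant near $x_0$, all three quantities are estimated at the parametric rate $n^{-1/2}$. This is the case in Experiment II of Wu and Sickles (2013).

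**Remark 3.** Without shape restrictions, pointwise adaptation to unknown smoothness costs a logarithmic factor (Brown and Low, 1996). Cator (2011) showed that monotone least squares avoids this cost. Theorem 4 shows that under DARA it is avoided for the level, the slope and the curvature together.

We next describe the limit law. Let $W$ be a standard two-sided Brownian motion with $W(0)=0$. Consider a function $U$ on $\mathbb R$ with locally absolutely continuous derivative, a nondecreasing function $\Gamma$, and a function $R\in C^2(\mathbb R)$, such that

$$
\begin{gathered}
U''(t)=\Gamma(t)-t\ \text{ a.e.},\qquad R''(t)=R''(0)+W(t)-\int_0^tU,\\
R\ge0,\qquad R=0\text{ on the support of }d\Gamma,\qquad R''(t)=o(|t|^{1/2})\text{ as }|t|\to\infty .
\end{gathered}\tag{5}
$$

Apart from scaling and the form of the condition at infinity, this is the third-order envelope problem of Balabdaoui and Wellner (2007). We prove the properties that we need directly.

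**Theorem 5.** *(a) Almost surely (5) has a solution, and $U$ is unique. The process $U$ is stationary and almost surely twice differentiable at zero. The laws of $U(0)$ and $U''(0)$ are symmetric about zero and have no atoms.*

*(b) Suppose that Assumptions 1 and 2 hold and that $g$ is differentiable at $x_0\in(0,1)$ with $g'(x_0)<0$. Put $a=f'(x_0)|g'(x_0)|$ and $b_n=(\sigma^2/(na^2))^{1/7}$. Then*

$$
\left(\frac{\hat f(x_0)-f(x_0)}{ab_n^3},\ \frac{\hat f'(x_0)-f'(x_0)}{ab_n^2},\ \frac{g(x_0)-\hat g(x_0)}{|g'(x_0)|\,b_n}\right)\xrightarrow{d}\big(U(0),U'(0),U''(0)\big).
$$

Thus $\hat f(x_0)$ and $\hat g(x_0)$ are asymptotically median unbiased. A linear smoother tuned to the optimal rate generally retains a bias of the same order as its standard deviation. The symmetry lets us apply the hull construction of Kuchibhotla et al. (2024). Fix $m\ge2$, let $n$ be a multiple of $m$, and split the observations into $m$ subsamples according to $i$ modulo $m$. Each subsample satisfies Assumption 1 with sample size $n/m$. Let $\hat f^{(1)},\dots,\hat f^{(m)}$ be the resulting estimators.

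**Corollary 1.** *Under the conditions of Theorem 5(b), for $j=0$ and $j=2$,*

$$
P\Big(\min_{k\le m}\theta_j(\hat f^{(k)})\le\theta_j(f)\le\max_{k\le m}\theta_j(\hat f^{(k)})\Big)\to1-2^{1-m}.
$$

*The two intervals have lengths $O_p(n^{-3/7})$ and $O_p(n^{-1/7})$ respectively.*

With six subsamples the limiting coverage is $96.875\%$. No estimate of $\sigma$ or $g'(x_0)$ is needed, and no table of critical values.

**Remark 4.** Corollary 1 concerns a fixed $f$ with $g'(x_0)<0$. We do not claim uniform coverage over $\mathcal D$, and the symmetry argument does not apply to $f'(x_0)$.

## 5 Multiple Regressions

Since Theorem 2 holds for any input $y$, other designs require only a suitable step function. Consider the additive model

$$
Y_i=\sum_{l=1}^Jf_l(X_{l,i})+e_i,\qquad\int_0^1f_l=0\ \text{ for }l\ge2,
$$

with $J$ fixed and $f_1$ the component of interest. The case $J=1$ is a single regression with random design.

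**Assumption 3.** The vectors $X_i$ are iid and independent of the errors. Their density on $[0,1]^J$ is bounded above and away from zero. Each $f_l$ is Lipschitz, and $f_1\in\mathcal D$.

Divide $[0,1]$ into $K$ equal cells. Regress $Y$ on the cell dummies of all regressors by ordinary least squares, with the normalization above. Let $y_1$ be the fitted step function for the first regressor, and put $\hat f_1=\Pi y_1$.

**Theorem 6.** *Suppose that Assumptions 2 and 3 hold, $K/\sqrt n\to\infty$ and $K\log n/n\to0$.*

*(a) If $f_1\in\mathcal D_\omega$, then $\theta_j(\hat f_1)-\theta_j(f_1)=O_p(r_{n,j})$ for $j=0,1,2$.*

*(b) Suppose that the Arrow–Pratt coefficient of $f_1$ has a negative derivative at $x_0\in(0,1)$, and that the density $p_1$ of $X_{1,i}$ is continuous at $x_0$. Then the conclusions of Theorem 5(b) and Corollary 1 hold for $\hat f_1$, with $\sigma^2$ replaced by $\sigma^2/p_1(x_0)$.*

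The limit is the same as if $f_2,\dots,f_J$ were known, although the regressors may be dependent. It does not depend on $K$, so one may always take $K=\lceil n^{2/3}\rceil$. Obtaining such an oracle property from an undersmoothed first step is an idea familiar from Horowitz and Mammen (2004), whose second step is a kernel smoother.

## 6 Concluding Remarks

Requiring the Arrow–Pratt coefficient to be nonincreasing supplies the regularization that the transformation (1) needs. For the designs considered here, the resulting estimator selects its own knots and adapts to the local behavior of the coefficient. Where the coefficient has a negative derivative, it also supports inference on the true function and the true coefficient.

Several questions remain. The constants in Theorem 2 are not explicit, and we have not studied performance at small sample sizes. We have not analyzed the variant of (2) that evaluates residuals only at the design points. It would also be useful to extend the inequality to decreasing absolute prudence (Kimball, 1990), which restricts $-f'''/f''$ in the same way.

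## Appendix

**Preliminaries.** If $A\subset I$, then $\Delta(A,I)=|I|/|A|$. For any three intervals,

$$
\Delta(A,A'')\le\Delta(A,A')\,\Delta(A',A''). \tag{A.1}
$$

Indeed, with $u=|A\vee A'|$ and $v=|A'\vee A''|$, we have $|A\vee A''|\le u+v-|A'|\le uv/|A'|$. Hence, for any $\gamma\in(0,1/8]$,

$$
\|\xi\|_A\le\Delta(A,I)^\gamma\|\xi\|_I,\qquad\|\xi\|_I\le\|\xi\|,\qquad\Big|\int_A\xi\Big|\le|I|^{1/2}\|\xi\|_I\ \text{ if }A\subset I. \tag{A.2}
$$

We call a linear space $\mathcal S\subset L^2(0,1)$ *admissible* if it is the space of constants or is obtained as follows.

- Partition $[0,1]$ into finitely many intervals, called pieces, and give each piece a rate $\Lambda\ge0$.
- On each piece, allow all functions whose derivative is $e^{-\Lambda x}$ times an affine function. On the last piece we may instead allow only the affine functions.
- Require continuity at some subset of the breakpoints.

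We write $P_{\mathcal S}$ for orthogonal projection onto $\mathcal S$. We repeatedly use the following fact: if $v$ is the projection of $\varphi$ onto a closed convex cone, then $\langle\varphi-v,v\rangle=0$ and $\langle\varphi-v,\cdot\rangle\le0$ on the cone.

**Proof of Theorem 1.** We also prove that, for every step function $y$,

$$
\Pi y=P_{\mathcal S}y\quad\text{for some admissible }\mathcal S. \tag{A.3}
$$

Sums of log-convex functions are log-convex, so $\mathcal D$ is a convex cone. Suppose $f_k\in\mathcal D$ and $f_k\to f$ in $L^2$. By concavity, a subsequence converges locally uniformly on $(0,1)$. Its derivatives are convex and locally uniformly bounded, so along a further subsequence they converge locally uniformly to $f'$. Thus $f'$ is continuous, nonnegative and nonincreasing, and $f'((s+t)/2)^2\le f'(s)f'(t)$. By this inequality $f'$ is either identically zero or positive and log-convex. Hence $\mathcal D$ is closed.

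Let $y$ have $K$ steps, and put $\hat f=\Pi y$ and $r=y-\hat f$. Then $r$ is orthogonal to $1$ and $\hat f$, which proves (A.3) if $\hat f$ is constant. Otherwise let $w=\hat f'$, and let $\mu$ be the measure on $(0,1]$ with $\mu((s,1])=\hat g(s)$. Then

$$
\log w(s)=\log w(1)+\int(t-s)_+\,\mu(dt).
$$

For $t\in[0,1]$ define

$$
\phi_t(x)=-\int_x^1w(s)(t-s)_+\,ds,\qquad\chi_t(x)=-\int_x^1w(s)1_{\{s<t\}}\,ds .
$$

Both are bounded in absolute value by $\hat f(1)-\hat f\in L^2$. For $u\in L^2$ put $S_u(t)=\int_0^tu$ and $R_u(t)=-\langle u,\phi_t\rangle$. Fubini's theorem gives

$$
R_u(t)=\int_0^t(t-s)w(s)S_u(s)\,ds,\qquad R_u'(t)=-\langle u,\chi_t\rangle,\qquad R_u''=wS_u. \tag{A.4}
$$

Let $\nu$ be a finite signed measure with $\mu+\lambda\nu\ge0$ for small $\lambda>0$. Replacing $\mu$ by $\mu+\lambda\nu$, with $\hat f(1)$ and $w(1)$ fixed, gives a path in $\mathcal D$. Its $L^2$ derivative at $\lambda=0$ is $\int\phi_t\,\nu(dt)$, so optimality gives $\int R_r\,d\nu\ge0$. Taking $\nu$ to be a point mass shows that $R_r\ge0$. Taking $\nu=-\mu|_{[\varepsilon,1]}$ shows that $\mu$ is carried by $Z=\{t\in[0,1]:R_r(t)=0\}$.

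Both $R_r$ and $R_r'$ vanish at $0$ and at every point of $Z\cap(0,1)$. If $Z\cap(0,1)$ contains $k$ points, Rolle's theorem gives $2k$ zeros of $S_r$. On each step of $y$ the function $r$ is strictly decreasing, so $S_r$ is strictly concave and has at most two zeros there. Hence $k\le K$, which proves the theorem.

For (A.3), let $\mathcal S$ be the span of $1$, $\hat f$ and $\{\phi_z,\chi_z:z\in Z\}$. Since $\chi_1=\hat f-\hat f(1)$, we have $r\perp\mathcal S$ by (A.4), so $\hat f=P_{\mathcal S}y$. The space $\mathcal S$ consists of the continuous functions $v$ for which $v'/w$ is affine on each piece of the partition given by $Z$, and constant on the last piece if $1\notin Z$. On each piece $w$ is exponential. If $1\notin Z$, then $\hat g=0$ and $w$ is constant on the last piece. Thus $\mathcal S$ is admissible. ∎

Theorem 2 rests on two lemmas.

**Lemma A1.** *If $y$ is a step function, $f\in\mathcal D$ and $I$ is an interval, then*

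$$
\Big|\int_I(\Pi y-f)\Big|\le\sup_{\mathcal S\text{ admissible}}|\langle y-f,P_{\mathcal S}1_I\rangle| .
$$

**Proof.** Keep the notation above. Put $\xi=y-f$ and $b=f-\hat f$, so that $r=\xi+b$. Let $\varphi$ be either $1_I$ or $-1_I$. It suffices to bound $\langle b,\varphi\rangle$ from above.

If $\hat f$ is constant, then $b\in\mathcal D$. With $v=\Pi\varphi$ we have $\langle b,\varphi-v\rangle\le0$ and $\langle r,v\rangle\le0$. Therefore $\langle b,\varphi\rangle\le-\langle\xi,v\rangle$, and (A.3) applied to $\varphi$ completes this case.

Suppose now that $\hat f$ is not constant. By Theorem 1, $w$ is positive and continuous on $[0,1]$, and the support $Z_0$ of $\mu$ is finite. Let $T$ be the convex cone of functions

$$
\alpha+\beta\hat f+\int\phi_t\,\nu(dt), \tag{A.5}
$$

where $\alpha,\beta\in\mathbb R$ and $\nu$ is a finite signed measure on $(0,1]$ that is nonnegative off $Z_0$. Since $R_r\ge0$ and $R_r=0$ on $Z_0$, we have $\langle r,\cdot\rangle\le0$ on the closure $\bar T$.

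*Step 1: $b\in\bar T$.* It suffices to show that $f\in\bar T$, and we may take $f$ nonconstant. Suppose first that $g$ is bounded. The function $\eta=f'/w$ is Lipschitz. It is log-convex, hence convex, on each component of $(0,1)\setminus Z_0$. Thus

$$
\eta(s)=\eta(1)+\int(t-s)_+\,\nu(dt),\qquad\nu((s,1])=-\eta'(s+),
$$

where $\nu$ is a finite signed measure that is nonnegative on $(0,1)\setminus Z_0$. If $1\notin Z_0$, then $\nu(\{1\})=\eta(1)g(1-)\ge0$. Integrating $f'=w\eta$ expresses $f$ in the form (A.5). If $g$ is unbounded, replace it by $\min(g,k)$, keep $f(1)$ and $f'(1)$ fixed, and let $k\to\infty$. The resulting functions converge to $f$ monotonically and in $L^2$.

*Step 2: a dual projection with finitely many knots.* Let $\Phi=\int_0^1\phi_t\,dt$, so that $(\Phi'/w)''=1$. For $\varepsilon>0$, let $v$ be the projection of $\varphi-\varepsilon\Phi$ onto $\bar T$, and put $u=\varphi-\varepsilon\Phi-v$. Then $\langle u,\cdot\rangle\le0$ on $\bar T$. Hence $u$ is orthogonal to $1$ and $\hat f$, $R_u\ge0$, and $R_u=0$ on $Z_0$.

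Remove $Z_0$ and the endpoints of $I$ from $(0,1)$. On each remaining interval $w$ is smooth, and $(v'/w)''\ge0$ in the sense of distributions, because this holds on $T$ and passes to $L^2$ limits. So $(u'/w)''\le-\varepsilon$ there. Thus $u'/w$ is strictly concave and has at most two zeros in the interval. By (A.4) and Rolle's theorem, $R_u$ has at most six. It follows that $Z_1=\{t\in[0,1]:R_u(t)=0\}$ is finite.

Let $Z_2=\{z\in Z_1:S_u(z)=0\}$. This set contains every endpoint of $[0,1]$ that lies in $Z_1$. Define

$$
\mathcal S=\operatorname{span}\big(\{1,\hat f\}\cup\{\phi_z,\chi_z:z\in Z_1\}\cup\{1_{[0,z]}:z\in Z_2\}\big).
$$

Since $Z_1\supset Z_0$, this space is admissible as in the proof of Theorem 1, with jumps now allowed at $Z_2$. By (A.4), $u\perp\mathcal S$.

*Step 3: $v\in\mathcal S$.* Let $\psi\perp\mathcal S$ vanish in a neighborhood of $Z_1$. Then $R_\psi=R_\psi'=0$ on $Z_1$. Near a point of $Z_2$ we have $S_\psi=0$, so $R_\psi$ vanishes identically there. At a point of $Z_1\setminus Z_2$ we have $R_u''>0$. Consequently $|R_\psi|\le C_\psi R_u$ on $[0,1]$ for some finite $C_\psi$.

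Take $v_k\in T$ converging to $v$, with measures $\nu_k$ in (A.5). Both $R_\psi$ and $R_u$ vanish on $Z_0$, and $\nu_k\ge0$ elsewhere. Hence

$$
|\langle\psi,v_k\rangle|=\Big|\int R_\psi\,d\nu_k\Big|\le C_\psi\int R_u\,d\nu_k=-C_\psi\langle u,v_k\rangle\to-C_\psi\langle u,v\rangle=0 .
$$

So $\langle\psi,v\rangle=0$. The functions vanishing near $Z_1$ form a dense subspace of $L^2$, and $\mathcal S^\perp$ is closed with finite codimension. Such $\psi$ are therefore dense in $\mathcal S^\perp$. Thus $v\in\mathcal S$, and $v=P_{\mathcal S}(\varphi-\varepsilon\Phi)$.

*Step 4.* Since $b,v\in\bar T$, we have $\langle u,b\rangle\le0$ and $\langle r,v\rangle\le0$. These say that $\langle b,\varphi-\varepsilon\Phi\rangle\le\langle b,v\rangle\le-\langle\xi,v\rangle$. Hence

$$
\langle b,\varphi\rangle\le|\langle\xi,P_{\mathcal S}1_I\rangle|+\varepsilon\|\Phi\|(\|b\|+\|\xi\|).
$$

Take the supremum over $\mathcal S$ and let $\varepsilon\to0$. ∎

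**Lemma A2.** *There are universal $\gamma\in(0,1/8]$ and $C$ such that, for every admissible $\mathcal S$, every interval $I$ and every $\xi\in L^2$,*

$$
|\langle\xi,P_{\mathcal S}1_I\rangle|\le C|I|^{1/2}\|\xi\|_I .
$$

**Proof.** For the space of constants, the left side is $|I|\,|\int_0^1\xi|\le|I|^{1-\gamma}\|\xi\|_I$. Consider any other admissible space. Until $\gamma$ is chosen in Step 3, no constant depends on it.

*Step 1: a local basis.* Take a piece of length $L$ and rate $\Lambda$, translate it to $[0,L]$, and put $\ell=\min(L,1/\Lambda)$. Let $F_1$ and $F_2$ be the distribution functions on $[0,L]$ with densities proportional to $e^{-\Lambda x}(1-x/L)$ and $e^{-\Lambda x}x$. Then

$$
q_1=1-F_1,\qquad q_2=F_1-F_2,\qquad q_3=F_2
$$

form a basis of the local space and sum to one. The ratio of the two densities is monotone, so each $q_i$ is nonnegative and unimodal. Only $q_1$ is nonzero at $0$, and only $q_3$ is nonzero at $L$. We claim that

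$$
q_1(x)+q_2(x)\le Ce^{-x/(2\ell)},\qquad c\le\frac{\int_0^L(\alpha_1q_1+\alpha_2q_2+\alpha_3q_3)^2}{\ell\alpha_1^2+\ell\alpha_2^2+L\alpha_3^2}\le C\quad(\alpha\ne0). \tag{A.6}
$$

Rescale so that $\ell=1$. Then either $L=1$ and $\Lambda\in[0,1]$, or $\Lambda=1$ and $L\ge1$. The first bound follows from $q_1+q_2=1-F_2$. The Gram matrix of $(q_1,q_2,q_3/\sqrt L)$ is positive definite and continuous in the parameters. As $L\to\infty$ it converges to a block diagonal matrix, whose blocks are the Gram matrix of $(e^{-x},xe^{-x})$ on $(0,\infty)$ and the number one. This limit is positive definite, so compactness gives the second bound. If the last piece carries only affine functions, take $q_1=1-x/L$, $q_3=x/L$ and $\ell=L$, and omit $q_2$.

*Step 2: a global basis.* Call the initial segment of length $\ell$ of a piece the *core* of $q_1$ and $q_2$, and call the whole piece the core of $q_3$. Extend each function by zero. At every breakpoint where continuity is required, add $q_3$ of the left piece to $q_1$ of the right piece, and join their cores.

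Ordering the resulting functions from left to right gives a basis $(B_k)$ of $\mathcal S$, whose cores $A_k$ are intervals. The $B_k$ are nonnegative and unimodal, they sum to one, and $B_kB_l=0$ almost everywhere if $|k-l|>2$. By (A.6),

$$
B_k(x)\le C\exp\Big(-\frac{\operatorname{dist}(x,A_k)}{2|A_k|}\Big). \tag{A.7}
$$

Also by (A.6), the Gram matrix $G$ of the functions $\tilde B_k=B_k/|A_k|^{1/2}$ has its spectrum in an interval $[c_0,C_0]$ with universal positive endpoints.

We need two consequences of (A.7). First, suppose two nonnegative functions obey (A.7) with cores $A$ and $A'$ at distance $d$, where $|A|\le|A'|$. Their inner product is at most

$$
Ce^{-d/(4|A'|)}\int_{\mathbb R} e^{-\operatorname{dist}(x,A)/(4|A|)}dx\le\frac{C|A||A'|}{|A\vee A'|}=C(|A||A'|)^{1/2}\Delta(A,A')^{-1/2}, \tag{A.8}
$$

because $|A\vee A'|\le2|A'|+d$. In particular $|G_{kl}|\le C\Delta(A_k,A_l)^{-1/2}$.

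Second, for $0<s<1$ the set $\{B_k>s\}$ is an interval or empty. It lies in an interval $A\supset A_k$ with $|A|\le C|A_k|\log(e/s)$. By (A.1) and (A.2), the integral of $\xi$ over it is at most $C|A_k|^{1/2}\log(e/s)\Delta(A_k,I)^\gamma\|\xi\|_I$ in absolute value. Integrating over $s$ gives

$$
|\langle\xi,\tilde B_k\rangle|\le C\Delta(A_k,I)^\gamma\|\xi\|_I. \tag{A.9}
$$

*Step 3: the projection.* Let $s_I\in\mathcal S$ be the sum of those $B_k$ that are supported in the closure of $I$. Then $1_I-s_I=1_I\sum_{k\in\mathcal N}B_k$ almost everywhere, where $\mathcal N$ indexes the basis functions having an endpoint of $I$ in the interior of their support. There are at most six of these. Hence $s_I$ has total variation at most $14$, and integration by parts with (A.2) gives

$$
|\langle\xi,s_I\rangle|\le14|I|^{1/2}\|\xi\|_I. \tag{A.10}
$$

Put $\kappa_k=\langle1_I-s_I,\tilde B_k\rangle$, so that

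$$
P_{\mathcal S}1_I=s_I+\sum_k(G^{-1}\kappa)_k\tilde B_k .
$$

For a vector $x$ write $|x|_\alpha=\sum_k|x_k|\Delta(A_k,I)^\alpha$. The vector $\kappa$ is supported within distance two of $\mathcal N$. Since $0\le1_I-s_I\le1_I$, (A.8) gives $|\kappa|_{1/2}\le C|I|^{1/2}$.

Let $H=\mathrm{Id}-G/C_0$. Its operator norm is at most a universal $\vartheta<1$, and $G^{-1}=C_0^{-1}\sum_{p\ge0}H^p$. The vector $H^p\kappa$ has at most $6(4p+5)$ nonzero entries, so the Cauchy–Schwarz inequality gives

$$
|H^p\kappa|_0\le C(p+1)^{1/2}\vartheta^p|I|^{1/2}.
$$

Each column of $H$ has at most five nonzero entries. By (A.1) and (A.8), $|H_{kl}|\Delta(A_k,I)^{1/2}\le C\Delta(A_l,I)^{1/2}$. Hence, for a universal $C_2\ge1$,

$$
|H^p\kappa|_{1/2}\le C\,C_2^p\,|I|^{1/2}.
$$

Hölder's inequality gives $|x|_\gamma\le|x|_0^{1-2\gamma}|x|_{1/2}^{2\gamma}$. Choose $\gamma\in(0,1/8]$ so small that $\vartheta^{1-2\gamma}C_2^{2\gamma}<1$. Summing over $p$ yields $|G^{-1}\kappa|_\gamma\le C|I|^{1/2}$. With (A.9) and (A.10), this proves the lemma. ∎

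**Proof of Theorem 2.** Let $y$ be a step function. Lemmas A1 and A2, together with (A.2), give for every interval $A$

$$
\Big|\int_A(\Pi y-f)\Big|\le C|A|^{1/2}\|y-f\|_A\le C|A|^{1/2}\Delta(A,I)^\gamma\|y-f\|_I .
$$

This is (4). It extends to all $y\in L^2$ because step functions are dense, $\Pi$ is nonexpansive, and $\|\cdot\|_I\le\|\cdot\|$. ∎

**Proof of Theorem 3.** Divide $I$ into twelve intervals of length $k=h/6$, with endpoints $t_i=x-h+ik$. Let $m_i$ be the average of $f$ over $[t_{i-1},t_i]$, and put

$$
d_i=m_{i+1}-m_i=\int f'(t)\,(1-|t-t_i|/k)_+\,dt .
$$

Define $\hat m_i$ and $\hat d_i$ in the same way from $\hat f$. By Theorem 2,

$$
|\hat m_i-m_i|\le Ch^{-1/2}\|y-f\|_I\le Cf'(x)h^2\rho .
$$

Since $h\,g(x-h)\le1$, the ratio $f'/f'(x)$ lies in $[1/e,e]$ on $I$. Hence $d_i\ge kf'(x)/e$. If $h\rho\le c$, it follows that $\hat d_i>0$, so $\hat f$ is not constant, and that $|\log(\hat d_i/d_i)|\le Ch\rho$.

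Because $f'(t)/f'(t+k)=\exp\int_t^{t+k}g$, we have

$$
g(t_{i+2})\le k^{-1}\log(d_i/d_{i+1})\le g(t_{i-1}),
$$

and likewise for $\hat f$. Taking $i=1$ and $i=10$ gives

$$
\hat g(x-h/2)\le g(x-h)+C\rho,\qquad\hat g(x+h/2)\ge g(x+h)-C\rho .
$$

By monotonicity, $|\hat g-g|\le C\rho$ on $[x-h/2,x+h/2]$.

The function $\log(\hat f'/f')$ has derivative $g-\hat g$ almost everywhere, and equals $\log(\hat d_6/d_6)$ somewhere in $[x-k,x+k]$. Its absolute value is therefore at most $Ch\rho$ on $[x-h/2,x+h/2]$, which gives the second bound. Finally, $\hat f-f$ equals $\hat m_6-m_6$ somewhere in $[x-k,x]$, and integrating the second bound gives the third. ∎

**Proof of Lemma 1.** We first show that a random function $\xi\in L^2$ satisfying

$$
E\exp\Big(\lambda\int_A\xi\Big)\le\exp(\lambda^2s^2|A|/2)\quad\text{for all real }\lambda\text{ and all intervals }A \tag{A.11}
$$

obeys $P(\|\xi\|_I>Cst)\le e^{-t^2}$ for $t\ge1$.

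Let $N$ be the supremum in (3) restricted to dyadic intervals. Up to a null set, any interval $A$ is a disjoint union of dyadic intervals $D$, with at most two of each length. By (A.1),

$$
\Big|\int_A\xi\Big|\le N\Delta(A,I)^\gamma\sum_D|D|^{1/2}(|A|/|D|)^\gamma\le CN|A|^{1/2}\Delta(A,I)^\gamma .
$$

So $\|\xi\|_I\le CN$. If $\Delta(D,I)\le u$, then $|D|\ge|I|/u$ and $|D\vee I|\le u|I|$. There are at most $4u^2$ such dyadic intervals. Grouping them by $2^k\le\Delta(D,I)<2^{k+1}$ gives

$$
P(N>\lambda st)\le\sum_{k\ge0}8\cdot4^{k+1}\exp(-\lambda^2t^24^{k\gamma}/2),
$$

which is at most $e^{-t^2}$ for a large universal $\lambda$.

Now write $y-f=\xi+d$ with $\xi=\sum_ie_i1_{C_i}$. By monotonicity of $f$, $\|d\|\le V/\sqrt n$ and $\int|d|\le V/n$. Since $\sum_i|A\cap C_i|^2\le|A|/n$, (A.11) holds with $s=\tau/\sqrt n$. This proves the first claim.

For the second, split any interval into a union of cells and at most two parts of cells. As $\xi$ is constant on cells, $\sup_A|\int_A\xi|/|A|^{1/2}$ is at most $\sqrt3$ times its maximum over unions of consecutive cells. A union bound over these at most $n^2$ intervals completes the proof. ∎

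**Proof of Theorem 4.** Constants in this proof may depend on $(x_0,M,\sigma,\tau)$. Since $\omega\le M$, we have $h_n\ge\bar hn^{-1/5}$.

(a) On $\mathcal D_\omega$ we have $V\le Me^M$. Apply Theorem 3 at $x_0$ with $h=h_n/2$, for which $\omega(h)\le n^{-1/2}h^{-5/2}$. By Lemma 1, with probability at least $1-e^{-t^2}$ we have $\rho\le Ct\,r_{n,2}$, and hence $h\rho\le Ctn^{-1/5}$. The condition of Theorem 3 holds if $c_1$ is small, and (a) follows.

(b) By Le Cam's two-point bound and Pinsker's inequality, it suffices to find $f_0,f_1\in\mathcal D_\omega$ with

$$
\sum_i(f_1-f_0)^2(X_i)\le\sigma^2,\qquad|\theta_j(f_1)-\theta_j(f_0)|\ge c\,r_{n,j}.
$$

If $h_n\ge\bar h/4$, then $r_{n,j}\le Cn^{-1/2}$. The functions $\beta_0+\beta_1\int_{x_0}^xe^{-\beta_2(s-x_0)}ds$, with $\beta$ near $(0,1,1)$, belong to $\mathcal D_\omega$ and have $\theta_j=\beta_j$. Changing $\beta_j$ by a small multiple of $n^{-1/2}$ gives the required pair.

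Otherwise put $h=2h_n$ and $\rho=n^{-1/2}h^{-5/2}/M$. By the definition of $h_n$, $\rho\le\min(1,\omega(h))$. Let $g_0$ be continuous, equal to one for $|x-x_0|\le h$, with slope $-\rho/(2h)$ for $h<|x-x_0|<2h$, and constant beyond. Let $f_0$ have coefficient $g_0$, with $f_0(x_0)=0$ and $f_0'(x_0)=1$. Then $1/2\le f_0'\le2$ on the window $|x-x_0|\le2h$.

Fix a smooth $\psi\ge0$ with compact support in $(-2,2)$ and $\psi(t)=2+t$ on $[-1,1]$. Fix also a smooth nonzero $\psi^*\ge0$ with compact support in $(1,2)$. Put $\psi_s=\psi-s\psi^*$, and define $f_1$ by $f_1(0)=f_0(0)$ and

$$
f_1'(x)=f_0'(x)\exp\big\{\lambda\rho h\,\psi_s((x-x_0)/h)\big\}.
$$

The integral $\int_0^1(f_1'-f_0')$ is positive at $s=0$. It is negative at a large fixed $s=s_0$ for all sufficiently small $\lambda>0$. Choose $s\in(0,s_0)$ to make it vanish, so that $f_1=f_0$ outside the window.

The coefficient of $f_1$ is $g_0-\lambda\rho\,\psi_s'((x-x_0)/h)$. For small $\lambda$ it is nonincreasing and constant for $|x-x_0|\le h$, and it has the same extreme values $1\pm\rho/2$ as $g_0$. Thus $f_0,f_1\in\mathcal D_\omega$. By construction $|\theta_j(f_1)-\theta_j(f_0)|\ge\lambda\rho h^{2-j}$ for $j=0,1,2$. The window contains at most $Cnh$ design points, and $|f_1-f_0|\le C\lambda\rho h^2$. The sum of squares is therefore at most $C\lambda^2n\rho^2h^5\le C\lambda^2$. A small fixed $\lambda$ completes the proof. ∎

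**Proof of Theorem 5.** The plan of localizing the optimality conditions and identifying their limit by uniqueness follows Groeneboom et al. (2001).

*Step 1: uniqueness.* Let $(U_1,\Gamma_1,R_1)$ and $(U_2,\Gamma_2,R_2)$ solve (5) for the same continuous path $W$, and put $D=R_1-R_2$. Then $D'''=U_2-U_1$ and $D^{(6)}=d\Gamma_2-d\Gamma_1$. Hence

$$
D\,D^{(6)}=R_1\,d\Gamma_2+R_2\,d\Gamma_1\ge0 .
$$

For smooth compactly supported $\zeta\ge0$, integration by parts gives

$$
0\ge\int(\zeta D)'''D'''=\int\zeta(D''')^2-\frac92\int\zeta''(D'')^2+3\int\zeta^{(4)}(D')^2-\frac12\int\zeta^{(6)}D^2 .
$$

Take $\zeta(t)=\zeta_0(t/L)$ with $\zeta_0=1$ on $[-1,1]$. We have $D''=o(|t|^{1/2})$, and therefore $D'=o(|t|^{3/2})$ and $D=o(|t|^{5/2})$. The last three integrals tend to zero as $L\to\infty$. So $D'''=0$, that is, $U_1=U_2$.

*Step 2: a deterministic limit.* Write $b=b_n$, $x_t=x_0+bt$ and $I_n=[x_0-b,x_0+b]$. Define

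$$
W_n(t)=\frac1{ab^4}\int_{x_0}^{x_t}(y-f),\qquad N_n=\frac{\|y-f\|_{I_n}}{ab^{7/2}},
$$

$$
U_n(t)=\frac{(\hat f-f)(x_t)}{ab^3},\qquad\Gamma_n(t)=\frac{g(x_0)-\hat g(x_t)}{|g'(x_0)|\,b},
$$

where $y-f$ is extended by zero outside $[0,1]$. Consider any nonrandom sequence of step functions $y$ for which $N_n$ is bounded and $W_n\to W$ locally uniformly. We show that (5) then has a solution, that $(U_n,U_n')\to(U,U')$ locally uniformly, and that $\Gamma_n\to\Gamma$ at the continuity points of $\Gamma$. By Step 1, it suffices to extract such a limit from an arbitrary subsequence. Constants in this step may depend on the sequence.

Apply Theorem 3 at $x_0$ with $h=Lb$ for fixed $L\ge1$. By (A.2) and differentiability of $g$ at $x_0$, we have $\rho=O(b)$. Hence $U_n$, $U_n'$ and $\Gamma_n$ are bounded on each compact set for large $n$. The identity $\hat f''-f''=(g-\hat g)\hat f'-g(\hat f'-f')$ gives

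$$
U_n''(t)=\Gamma_n(t)-t+o(1)\quad\text{a.e., uniformly on compact sets.}
$$

By the theorems of Helly and Arzelà–Ascoli, a subsequence converges in the stated sense to a pair with $U''(t)=\Gamma(t)-t$ and $\Gamma$ nondecreasing.

The ratio $\Delta$ is invariant under affine maps. Theorem 2 therefore gives, in the limit,

$$
\Big|\int_s^tU\Big|+|W(t)-W(s)|\le C(t-s)^{1/2}\Delta([s,t],[-1,1])^\gamma .
$$

Let $L\ge1$, $[s,t]\subset[-2L,2L]$ and $t-s\le3L^{1/4}$. Since $\gamma\le1/8$,

$$
\Big|\int_s^tU\Big|+|W(t)-W(s)|\le C(t-s)^{1/2-\gamma}L^{2\gamma}\le CL^{3/8}. \tag{A.12}
$$

Suppose that $\Gamma$ is constant on an open subinterval of $[-2L,2L]$ of length $L^{1/4}$. Then $U'''=-1$ there, so the third difference of the integrals of $U$ over its four quarters equals $-L/256$. This contradicts (A.12) for large $L$. Hence, for large $L$, every such subinterval meets the support of $d\Gamma$.

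With $r=y-\hat f$, put $R_n(t)=R_r(x_t)/(f'(x_0)ab^6)$ and $S_n(t)=S_r(x_t)/(ab^4)$. By (A.4),

$$
R_n''(t)=\frac{\hat f'(x_t)}{f'(x_0)}S_n(t),\qquad S_n(t)=S_n(0)+W_n(t)-\int_0^tU_n .
$$

The ratio $\hat f'(x_t)/f'(x_0)$ tends to one locally uniformly. By the proof of Theorem 1, $R_n\ge0$, and $R_n=R_n'=0$ at each jump of $\Gamma_n$.

Every point of the support of $d\Gamma$ is a limit of jumps of $\Gamma_n$. So for large $n$ there are two jumps in a fixed compact set, and $S_n$ vanishes between them by Rolle's theorem. It follows that $S_n(0)$, $R_n'(0)$ and $R_n(0)$ are bounded. Along a further subsequence, $R_n$ and its first two derivatives converge locally uniformly. The limit $R$ is nonnegative, vanishes on the support of $d\Gamma$, and satisfies the equation for $R''$ in (5).

It remains to check the growth condition. If $|t|=L$ is large, the interval $[t,t+3L^{1/4}]$ contains two points of the support of $d\Gamma$. Since $R'$ vanishes at both, it also contains a zero of $R''$. By (A.12), $|R''(t)|\le C|t|^{3/8}$. Thus (5) holds.

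*Step 3: convergence in distribution.* Under the conditions of (b), $ab^{7/2}=\sigma/\sqrt n$, so Lemma 1 gives $N_n=O_p(1)$. The term $d$ in the proof of that lemma contributes at most $V/(nab^4)=o(1)$ to $W_n$. By Donsker's theorem, $W_n$ converges in distribution to $W$ in the topology of locally uniform convergence.

Every subsequence has a further subsequence along which $(W_n,N_n)$ converges jointly in distribution. By Skorokhod's representation we may take this convergence to be almost sure. The step function $y$ is determined by $W_n$, so Step 2 applies to almost every realization.

In particular, since the conditions of (b) hold for some $f$, (5) has a solution for almost every Brownian path. The solutions $(W,U,R)$ form a Borel set, so by Step 1, $U$ is a universally measurable function of $W$. Its law therefore does not depend on the subsequence. This proves (b) once we know that $\Gamma$ is almost surely continuous at zero.

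*Step 4: stationarity and symmetry.* If $(U,\Gamma,R)$ solves (5) for $W$, then $(U(\cdot+s),\Gamma(\cdot+s)-s,R(\cdot+s))$ solves it for $W(\cdot+s)-W(s)$. By uniqueness, $U$ is stationary. The function $\Gamma$ has only countably many jumps, so stationarity and Fubini's theorem show that a jump at zero has probability zero.

Similarly, $(-U(-t),-\Gamma(-t),R(-t))$ solves (5) for the Brownian motion $W(-t)$. Hence $U(0)$ and $U''(0)$ have symmetric laws.

*Step 5: absence of atoms.* Let $E=\{R=0\}$. We have $R'=0$ on $E$, and hence $R''=0$ at every non-isolated point of $E$. At those points $W$ agrees with the continuously differentiable function $\int_0^tU-R''(0)$. So at a density point $t$ of $E$, the fraction of $s\in(0,\delta)$ with $|W(t+s)-W(t)|\le s^{3/4}$ tends to one as $\delta\to0$.

For fixed $t$ the expectation of this fraction tends to zero, so the probability that it tends to one is zero. By Fubini's theorem and Lebesgue's density theorem, $E$ is almost surely a null set. On each component of its complement, $U$ is a cubic with $U'''=-1$. Every level set of $U$ or $U''$ is therefore null. By stationarity and Fubini's theorem, neither $U(0)$ nor $U''(0)$ has an atom. ∎

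**Proof of Corollary 1.** By Theorem 5, each subsample estimate is strictly above the target with probability tending to $1/2$, and strictly below it with probability tending to $1/2$. The subsamples are independent, and the interval fails only when all $m$ estimates lie strictly on the same side. The lengths follow from Theorem 5(b). ∎

**Proof of Theorem 6.** Constants in this proof may depend on the model. Let $\mathcal A$ be the space of functions $m(x)=\sum_lm_l(x_l)$, where each $m_l$ is constant on the $K$ cells and $\int m_l=0$ for $l\ge2$. Write $\|\cdot\|_P$ and $\|\cdot\|_n$ for the population and empirical norms. By Assumption 3, $\|m\|_P^2$ is comparable to $\sum_l\|m_l\|^2$. Hence $\|m\|_\infty^2\le CK\|m\|_P^2$ on $\mathcal A$.

We use the following consequence of the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). If $\|m\|_\infty^2\le L\|m\|_P^2$ on a space of dimension $D$, then for $0<\eta<1$,

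$$
P\Big(\sup_{m\ne0}\big|\|m\|_n^2/\|m\|_P^2-1\big|>\eta\Big)\le2D\exp(-n\eta^2/(3L)).
$$

Since $K\log n/n\to0$, there is a sequence $\eta_n\to0$ such that this supremum over $\mathcal A$ is at most $\eta_n$ with probability tending to one. We work on that event, which depends only on the design.

Replacing each $f_l$ by its cell averages changes the regression function by $O(1/K)$ uniformly. The least squares fit is an orthogonal projection for $\|\cdot\|_n$. Hence $y_1-f_1=\xi+d$, where $\|d\|\le C/K=o(n^{-1/2})$ and $\xi$ is the first component of the fit to the errors alone.

For an interval $A$, let $\psi_A\in\mathcal A$ satisfy $\langle\psi_A,m\rangle_n=\int_Am_1$ for all $m\in\mathcal A$. Then

$$
\int_A\xi=\frac1n\sum_i\psi_A(X_i)e_i,\qquad\|\psi_A\|_n\le C|A|^{1/2}.
$$

Thus (A.11) holds conditionally on the design with $s=Cn^{-1/2}$. Consequently $\|y_1-f_1\|_I=O_p(n^{-1/2})$ for any nonrandom sequence of intervals $I$. Part (a) follows from Theorem 3, as in the proof of Theorem 4(a).

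For (b), define $b$ with $\sigma^2/p_1(x_0)$ in place of $\sigma^2$. The proof of Theorem 5 used the sampling model only through $N_n=O_p(1)$ and the convergence of $W_n$. We have just shown the former. The contribution of $d$ to $W_n$ is $O(b^{-7/2}\|d\|)=o(1)$ on compact sets. The contribution of $\xi$ is tight by (A.11) and Kolmogorov's criterion. It remains to identify its finite-dimensional limits.

Fix $s<t$ and let $A=[x_s,x_t]$. Let $A'$ be the union of the cells contained in $A$, and put $\psi^0(x)=1_{A'}(x_1)/p_1(x_0)\in\mathcal A$. Uniformly over $m\in\mathcal A$,

$$
\langle\psi^0,m_1\rangle_P=\int_Am_1+o(b^{1/2})\|m_1\|,\qquad|\langle\psi^0,m_l\rangle_P|\le Cb\|m_l\|\quad(l\ge2).
$$

The first relation uses continuity of $p_1$ and $|A\setminus A'|\le2/K=o(b)$. The second uses the upper bound on the joint density. Moreover,

$$
|\langle\psi^0,m\rangle_n-\langle\psi^0,m\rangle_P|\le\eta_n\|\psi^0\|_P\|m\|_P=o(b^{1/2})\|m\|_P .
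$$

Taking $m=\psi^0-\psi_A$ gives $\|\psi^0-\psi_A\|_n=o(b^{1/2})$. Therefore

$$
W_n(t)-W_n(s)=\frac1{nab^4p_1(x_0)}\sum_i1_{A'}(X_{1,i})\,e_i+o_p(1).
$$

The leading term is a sum of iid centered variables, and its variance tends to $t-s$. The terms for disjoint intervals are uncorrelated. Since $nb\to\infty$, Lyapunov's theorem gives the finite-dimensional distributions of Brownian motion. The proofs of Theorem 5(b) and Corollary 1 now apply without change. ∎
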